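# Two Queries Do Not Suffice Without Convexity: Optimal Adaptive Regret for Every Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner that may evaluate the loss at one extra point per round can keep its regret at $\widetilde O(\sqrt{|I|})$ on every time interval $I$, provided that there are finitely many arms or the losses are convex [Lu et al., ICLR 2024]. We determine how far this extends. For Lipschitz losses on $[0,1]$, two queries give $\widetilde O(\sqrt T)$ static regret, yet the optimal adaptive regret with one, two and three queries has exponent $1$, $2/3$ and $1/2$. For $\beta$-Hölder losses on $[0,1]^d$ we find the exponent for every number of queries. A constant number of queries gives square-root adaptive regret if and only if $\beta\ge d/2$, and the least such number is $\lceil d/2\rceil+2$. With two or more queries, we also determine the whole trade-off between long and short intervals, up to a factor $O(\log^2T)$. The lower bound hides a small bump behind a random polynomial.

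## 1 Introduction

Regret compares an online learner with the best fixed decision over the whole horizon. In a changing environment one wants the same comparison on every time interval. This requirement is called adaptive regret [Hazan and Seshadhri, 2009]. A bound is strongly adaptive if it depends on the length of the interval and only logarithmically on the horizon.

Daniely et al. [2015] proved that bandit feedback rules out such bounds. Lu et al. [2024] observed that one additional query, whose loss is seen but not suffered, removes the obstacle for multi-armed bandits. For convex Lipschitz losses they obtained $\widetilde O(\sqrt{|I|})$ with three queries, and in an appendix with two. Their motivating application is hyperparameter tuning, where decisions are often continuous and losses are rarely convex. This suggests a question:

> *Without convexity, how many queries does optimal adaptive regret require?*

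We answer it for every dimension and every degree of smoothness. The answer rests on a second use of queries. Several nearby evaluations of the same loss cancel most of its variation from round to round. A static learner can use its played point as one of these evaluations. An adaptive learner must also watch regions where it cannot afford to play, and there it has one evaluation fewer.

### 1.1 Our Results

Consider $\beta$-Hölder losses on $[0,1]^d$ and $k$ queries per round, counting the played point. Put $\alpha_0=1$ and, for $m\ge1$,

$$
s_m=\min\{m-1,\beta\},\qquad d_m=\max\{d-2s_m,0\},\qquad \alpha_m=\frac{\beta+d_m}{2\beta+d_m}.
$$

First, we prove that **the optimal exponent of strongly adaptive regret is $\alpha_{k-1}$** for every $k\ge1$. The optimal exponent of static regret is $\alpha_k$ for every $k\ge2$. Until the exponents saturate, each further query removes two dimensions, and adaptivity costs exactly one query.

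**Table 1.** The optimal exponent of $|I|$ in strongly adaptive regret.

| Losses | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| Finitely many arms [Daniely et al., 2015; Lu et al., 2024] | 1 | 1/2 | 1/2 | 1/2 | 1/2 |
| Lipschitz, $d=1$ (**this paper**) | 1 | 2/3 | 1/2 | 1/2 | 1/2 |
| Lipschitz, $d=2$ (**this paper**) | 1 | 3/4 | 1/2 | 1/2 | 1/2 |
| Lipschitz, $d=3$ (**this paper**) | 1 | 4/5 | 2/3 | 2/3 | 2/3 |
| $\beta=3$, $d=6$ (**this paper**) | 1 | 3/4 | 7/10 | 5/8 | 1/2 |

In particular, if convexity is dropped from the setting of Lu et al., their three-query square-root rate survives exactly when $d\le2$. Their two-query rate fails already when $d=1$. Smoother losses admit the square-root rate in higher dimension, but the number of queries needed grows linearly with $d$.

Next, we show that these exponents are special cases of one trade-off. Fix the regret allowed on the whole horizon. Theorem 1 gives a lower bound at every interval length, with no logarithmic loss. For $k\ge2$, Theorem 3 meets the resulting trade-off at all lengths at once. For example, take Lipschitz losses on $[0,1]$ and two-query algorithms with static regret $\widetilde O(\sqrt T)$. Their optimal regret on intervals of length $L$ is

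$$
\widetilde\Theta\left(\min\{L^{2/3},\,L^{1/3}T^{1/6}\}\right).
$$

This exceeds $\sqrt L$ polynomially at every length $L=T^a$ with $0<a<1$.

### 1.2 Related Work

**Adaptive Regret with Limited Feedback.** Our query model is that of Lu et al. [2024]. Braverman et al. [2026] study interval regret with few queries and little memory. Zhang [2026] obtains near-optimal switching regret from one query without knowing the number of switches. Both papers concern finitely many arms. From Daniely et al. [2015] we take the multiplicative update over intervals, and the idea of planting a change in an interval where the learner explores little.

**Continuum-Armed Bandits.** The exponent $\alpha_1=(\beta+d)/(2\beta+d)$ is the classical one-query rate. See Kleinberg [2004] for $d=1$ and $\beta\le1$, and Liu et al. [2021] for higher smoothness with stochastic losses.

**Several Evaluations per Round.** Agarwal et al. [2010] introduced multi-point feedback for convex losses. Thune and Seldin [2018] use the difference of two observations to exploit a small loss range. Cesa-Bianchi et al. [2017] and Martin et al. [2022] use hierarchical loss estimates under other forms of partial feedback. To our recollection, Eldowa et al. [2026] obtain square-root *static* regret for Lipschitz losses with two-point feedback when $d\le2$, and we do not claim that case. Multilevel estimation of an average of smooth functions, including the threshold $\beta=d/2$, goes back to Heinrich and Sindambiwe [1999], who do not limit the number of evaluations per function. We know of no earlier work that gives the exponents for general $k$, their shift under adaptivity, or the trade-off.

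**Tools.** Lemma 5 is a form of Kergin interpolation [Kergin, 1980]. The algorithm uses implicit exploration [Kocák et al., 2014] and an optimistic bonus in the manner of EXP3.P [Auer et al., 2002]. We prove the versions we need.

## 2 Settings and Preliminaries

An oblivious adversary fixes losses $\ell_1,\dots,\ell_T$ on $\mathcal K=[0,1]^d$, where $T\ge2$. The learner plays $x_t\in\mathcal K$ in round $t$. Its worst-case expected regret at length $L$ is

$$
\mathrm{Reg}(L)=\sup_{\ell_1,\dots,\ell_T}\ \max_{|I|=L}\ \mathbb E\Big[\sum_{t\in I}\ell_t(x_t)-\min_{x\in\mathcal K}\sum_{t\in I}\ell_t(x)\Big],
$$

where $I$ ranges over intervals in $[T]$. Static regret is $\mathrm{Reg}(T)$.

**Assumption 1.** Let $\beta>0$ and $r=\lceil\beta\rceil-1$. Each loss takes values in $[0,1]$. Its partial derivatives of order at most $r$ are bounded by $1$, and those of order $r$ are $(\beta-r)$-Hölder with constant $1$.

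The case $\beta=1$ is that of Lipschitz losses. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $d$, $\beta$ and $k$.

### 2.1 The Query Model

In round $t$ the learner sees the exact value of $\ell_t$ at $x_t$ and at $k-1$ further points of its choice. It suffers only $\ell_t(x_t)$. Our algorithm chooses all $k$ points before seeing any of their values, as in Lu et al. Our lower bound allows more: after committing to $x_t$, the learner may choose each query using the previous answers.

### 2.2 The Rate Function

For a resolution $h\in(0,1]$, let $n_m(h)=h^{2s_m-d}$ for $m\ge1$, and let $n_0(h)=\infty$. This is an effective number of arms. There are $h^{-d}$ cells, and $m$ evaluations in one cell reduce the variance to $h^{2s_m}$. For $\rho\in(0,1]$ define

$$
\Phi_\rho(L)=\sup_{0<h\le1}\min\Big\{h^\beta L,\ \sqrt{n_{k-1}(h)L},\ \frac{n_k(h)}{\rho}\Big\},
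\qquad F_\rho(L)=\rho L+\Phi_\rho(L). \tag{1}
$$

The three terms correspond to three ways of treating resolution $h$. The learner can ignore it, explore it with the unplayed queries alone, or explore it with the played point as well, at a cost of $\rho$ per round.

The ratio $F_\rho(L)/L$ is nonincreasing and at most $2$. Taking $h=1$ shows that $F_\rho(L)\ge\sqrt L$. We also have

$$
\max_{0<h\le1}\min\{h^\beta L,\sqrt{n_m(h)L}\}=L^{\alpha_m}. \tag{2}
$$

The maximum is attained at $h=L^{-1/(2\beta+d_m)}$ if $m\ge1$ and $d_m>0$, and at $h=1$ otherwise.

### 2.3 Multilevel Interpolation

At level $j\ge0$, partition $\mathcal K$ into dyadic cubes of side $h_j=2^{-j}$. Let $Q_j(y)$ be the cube containing $y$. For a cube $Q$, let $\Pi_Qf$ be the tensor-product Lagrange interpolant of degree $r$ in each variable, on a rescaled copy of one fixed grid in $Q$. Its basis functions are $O(1)$ on $Q$, and it reproduces polynomials of degree at most $r$. Under Assumption 1, Taylor's theorem therefore gives $|f-\Pi_Qf|=O(h_j^\beta)$ on a level-$j$ cube $Q$.

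Define $\Delta_0f=\Pi_{\mathcal K}f$ and $\Delta_jf(y)=\Pi_{Q_j(y)}f(y)-\Pi_{Q_{j-1}(y)}f(y)$ for $j\ge1$. Then

$$
|\Delta_jf|=O(h_j^\beta),\qquad \Big|f-\sum_{j\le J}\Delta_jf\Big|=O(h_J^\beta). \tag{3}
$$

On a level-$j$ cube $Q$ we can write

$$
\Delta_jf(y)=\sum_{i=1}^{\nu}a_{Q,i}(y)\,f(v_{Q,i}). \tag{4}
$$

Here $\nu=O(1)$, the coefficients are $O(1)$, and the nodes lie within distance $O(h_j)$ of $Q$. For $j\ge1$, expression (4) vanishes whenever $f$ is a polynomial of degree at most $r$.

## 3 A Lower Bound on Adaptive Regret

**Theorem 1 (Lower bound).** *Let $k\ge1$ and $\rho\in(0,1]$. Every $k$-query algorithm with $\mathrm{Reg}(T)\le\rho T$ satisfies*

$$
\mathrm{Reg}(L)=\Omega\big(\Phi_\rho(L)\big)\qquad\text{for all }1\le L\le T.
$$

The main difficulty is that the answers are exact. The learner may cluster its queries at any mixture of scales, and use tiny differences to remove the adversary's noise. The noise must withstand every such configuration while remaining smooth. A random polynomial of degree $k-1$ does this. For $k=2$, each hard loss is an affine function plus a perturbation of size $O(h^\beta)$.

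### 3.1 Proof Sketch

The complete proof is in Appendix A.

**Step 1:** The mean loss has a shallow valley of depth $\epsilon$. Far from the valley lie about $h^{-d}$ cells. During one interval, one cell is lowered by a bump of depth $2\epsilon$.

**Step 2:** On any $k$ points, the bump agrees with a polynomial whose coefficients are $O(\epsilon h^{-(k-1)})$. If one of the points is in the valley, the bound improves to $O(\epsilon h^{-(k-2)})$.

**Step 3:** The bump therefore looks like a small shift of the noise. A round played in the valley obeys the information bound for $k-1$ queries.

**Step 4:** Low static regret limits the number of plays outside the valley. Some interval then contains too little information to locate the bump.

## 4 A Matching Algorithm

Let $k\ge2$. The algorithm estimates one term $\Delta_j\ell_t$ per round, using the following primitive.

**Lemma 2 (Probe).** *Let $Q$ be a level-$j$ cube, $x\in Q$, $m\ge1$ and $\tau>0$. There is a random set of at most $m$ points, containing $x$ if $m\ge2$, with the following property. For every $f$ satisfying Assumption 1, the values of $f$ on this set determine a function $G$ on $Q$ such that*

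$$
|G(y)|=O(h_j^{s_m}),\qquad |\mathbb E\,G(y)-\Delta_jf(y)|\le\tau\qquad(y\in Q).
$$

Let $J$ be the least integer with $h_J^\beta\le1/T$. Put $M=2(J+1)=O(\log T)$ and $\tau=1/(MT)$. Let $Y\subset\mathcal K$ be a grid of $T^{O(1)}$ points, fine enough that rounding to it changes any loss by at most $1/T$.

For each power of two $L<2T$, write $F=F_\rho(L)$ and give each level $j\le J$ a type:

- It is *ignored* if $h_j^\beta L\le F$.
- Otherwise, it is *remote* if $n_{k-1}(h_j)L\le F^2$.
- Otherwise, it is *local*. In this case (1) implies $n_k(h_j)\le\rho F$.

Set $\gamma_{j,L}=h_j^{s_k}/F$ and $\eta_L=c_1/(MF)$. The constants $c_1$ and $C_1$ are fixed in Appendix B. For an interval $I$, let $L(I)$ be the least power of two that is at least $|I|$.

---

**Algorithm 1: Local and Remote Probing**

Initialize $w_1(I,y)=1$ for all intervals $I\subseteq[T]$ and all $y\in Y$. For $t=1,\dots,T$:

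1. Form the distribution $\pi_t(I,y)\propto\eta_{L(I)}w_t(I,y)\mathbf 1[t\in I]$. Play $x_t\sim p_t$, where $p_t(y)=\sum_I\pi_t(I,y)$.
2. Draw a level $j\in\{0,\dots,J\}$ and a mode, remote or local, uniformly from the $M$ possibilities.
   - In remote mode, draw a uniform level-$j$ cube $Q$. Probe it from its center with $m=k-1$.
   - In local mode, probe $Q=Q_j(x_t)$ from $x_t$ with $m=k$.
3. For each $L$, set $\widehat\ell_{t,L}(y)=0$ unless $y\in Q$ and the mode equals the type of $j$ for $L$. In that case set
$$
\widehat\ell_{t,L}(y)=\frac{MG(y)}{h_j^d}\ \ \text{(remote)},\qquad
\widehat\ell_{t,L}(y)=\frac{MG(y)}{p_t(Q)+\gamma_{j,L}}\ \ \text{(local)}.
$$
4. Compute the bonuses and a common charge:
$$
b_{t,L}(y)=\sum_{i\text{ local for }L}\frac{h_i^{s_k}\gamma_{i,L}}{p_t(Q_i(y))+\gamma_{i,L}},\qquad
\theta_t=4C_1\sum_{I,y}\pi_t(I,y)\,b_{t,L(I)}(y).
$$
5. For each $I\ni t$ and $y\in Y$, with $L=L(I)$, set $w_{t+1}(I,y)=w_t(I,y)\big(1+\eta_L\widetilde g_t(I,y)\big)$, where
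$$
\widetilde g_t(I,y)=\ell_t(x_t)-\widehat\ell_{t,L}(y)+3C_1b_{t,L}(y)-C_1F_\rho(L)/L-\theta_t.
$$
Leave the other weights unchanged.

---

**Theorem 3 (Upper bound).** *Let $k\ge2$ and $\rho\in(0,1]$. Algorithm 1 makes at most $k$ queries per round and satisfies*

$$
\mathrm{Reg}(L)=O\big(F_\rho(L)\log^2T\big)\qquad\text{for all }1\le L\le T.
$$

The main idea is to let each interval length choose its own source of information at each level. Remote probes cover the whole domain but have one point fewer. Local probes are more accurate but rarely visit cubes of small probability. The bonus compensates those cubes. Its average is $\widetilde O(\rho)$, so all intervals can be charged for it. Appendix B contains the proof.

Appendix C derives the following from the two theorems.

**Corollary 4.**

1. *For $k\ge2$, Algorithm 1 with $\rho=T^{\alpha_k-1}$ has $\mathrm{Reg}(T)=O(T^{\alpha_k}\log^2T)$, and $\mathrm{Reg}(L)=O(L^{\alpha_{k-1}}\log^2T)$ for all $L$.*
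2. *For $k\ge1$, every algorithm has $\mathrm{Reg}(T)=\Omega(T^{\alpha_k})$. If $\alpha<\alpha_{k-1}$, no family of algorithms has $\mathrm{Reg}(L)\le L^\alpha T^{o(1)}$ for all $L\le T$.*
3. *Adaptive regret $\sqrt{|I|}\,\mathrm{polylog}\,T$ is attainable with $k$ queries if and only if $\beta\ge d/2$ and $k\ge\lceil d/2\rceil+2$.*
4. *Let $k\ge2$, and let $R(L)/L$ be nonincreasing with $0<R(T)\le T$. If any $k$-query algorithm has $\mathrm{Reg}\le R$, then Algorithm 1 with $\rho=R(T)/T$ has $\mathrm{Reg}=O(R\log^2T)$.*

## 5 Conclusions

For Hölder losses, the adaptive exponent with $k$ queries is the static exponent with $k-1$. Two queries suffice for finitely many arms, where one query already gives square-root static regret. In the Hölder classes that rate needs more queries, and adaptivity adds one to the count. Three limitations remain.

**Logarithms and dimension:** The bounds differ by $O(\log^2T)$. We have not optimized the constants in $d$ and $\beta$, and the running time is polynomial in $T$ only when these are fixed.

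**Inexact evaluations:** Our higher-order probes use exact values at closely spaced points. The lower bound remains valid with independent evaluation noise, but it need not remain tight.

**Unknown smoothness:** Algorithm 1 is given $\beta$. We do not know the optimal trade-off when $\beta$ is unknown.

## References

- A. Agarwal, O. Dekel, L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. COLT, 2010.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- V. Braverman, S. Garg, C. Wang, D. Woodruff, S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.
- A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
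- K. Eldowa, T. Rahier, A. Cablant, P. Mertikopoulos, P. Gaillard. Leveraging similarities in multi-armed bandits. 2026. Cited from memory.
- E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. ICML, 2009.
- S. Heinrich, E. Sindambiwe. Monte Carlo complexity of parametric integration. J. Complexity, 1999.
- P. Kergin. A natural interpolation of $C^K$ functions. J. Approx. Theory, 1980.
- R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NIPS, 2004.
- T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NIPS, 2014.
- Y. Liu, Y. Wang, A. Singh. Smooth bandit optimization: generalization to Hölder space. AISTATS, 2021.
- Z. Lu, Q. Zhang, X. Chen, F. Zhang, D. Woodruff, E. Hazan. Adaptive regret for bandits made possible: two queries suffice. ICLR, 2024. arXiv:2401.09278.
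- M. Martin, P. Mertikopoulos, T. Rahier, H. Zenati. Nested bandits. ICML, 2022.
- T. S. Thune, Y. Seldin. Adaptation to easy data in prediction with limited advice. NeurIPS, 2018.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## A Proof of Theorem 1

Fix $L\le T$ and $h\in(0,1]$. For small constants $0<c_2\le c_0$, of which $c_0$ is chosen first, put

$$
\epsilon=\frac{c_2}{L}\min\Big\{h^\beta L,\ \sqrt{n_{k-1}(h)L},\ \frac{n_k(h)}\rho\Big\}. \tag{5}
$$

It suffices to prove $\mathrm{Reg}(L)\ge\epsilon L/4$.

**Step 1: The losses.**

Call a point $x$ *safe* if its first coordinate satisfies $x^{(1)}\le1/4$. Fix a smooth function $\omega:\mathcal K\to[0,1]$ that vanishes at all unsafe points and has $\omega(0)=1$.

Place $N=\lfloor16/h\rfloor^d\ge\max\{16,h^{-d}\}$ disjoint open cubes $B_1,\dots,B_N$ of side $h/32$ in $[1/2,1]^d$. Let $\psi_z$ be a rescaled copy of a fixed smooth bump. It takes values in $[0,1]$, has compact support in $B_z$, and equals $1$ at the center of $B_z$. Its derivatives of order $i$ are $O(h^{-i})$ for each fixed $i$.

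Write $P_\xi$ for the polynomial of degree at most $k-1$ with coefficient vector $\xi\in\mathbb R^D$, where $D=O(1)$. Let the coordinates of $\xi$ and the numbers $\zeta_1,\dots,\zeta_N$ be independent, with density $\cos^2(\pi u/2)$ on $[-1,1]$. This density has mean zero, and its square root is Lipschitz on $\mathbb R$. Define

$$
f^0=\tfrac12-\epsilon\omega+c_0P_\xi+c_0h^\beta\sum_{z=1}^N\zeta_z\psi_z,
\qquad f^z=f^0-2\epsilon\psi_z.
$$

Since $\epsilon\le c_0h^\beta$, the bump part of each function has order-$i$ derivatives of size $O(c_0h^{\beta-i})$ for $i\le r+1$. Its order-$r$ derivatives at $x$ and $y$ therefore differ by at most

$$
O(c_0)\min\{h^{\beta-r},\,h^{\beta-r-1}\|x-y\|\}\le O(c_0)\|x-y\|^{\beta-r}.
$$

The terms $\epsilon\omega$ and $c_0P_\xi$, and their derivatives up to order $r+1$, are $O(c_0)$. For small $c_0$, every realization thus satisfies Assumption 1.

**Step 2: Interpolating the bump.**

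**Lemma 5.** *Let $\varphi$ be smooth on $\mathcal K$, with all partial derivatives of order at most $m-1$ bounded by $S$. For any $y_1,\dots,y_m\in\mathcal K$, some polynomial of degree at most $m-1$ agrees with $\varphi$ at these points and has coefficients at most $C_{d,m}S$ in absolute value.*

*Proof.* For $m=1$, take a constant. For $m>1$, write

$$
\varphi(y)=\varphi(y_1)+\sum_{i=1}^d(y-y_1)^{(i)}\varphi_i(y),\qquad
\varphi_i(y)=\int_0^1\partial_i\varphi\big(y_1+u(y-y_1)\big)\,du.
$$

The derivatives of $\varphi_i$ of order at most $m-2$ are bounded by $S$. By induction, replace each $\varphi_i$ with its interpolant at $y_2,\dots,y_m$. ∎

For a played point $x$, put $m(x)=k-1$ if $x$ is safe and $m(x)=k$ otherwise. Suppose $m=m(x)\ge1$. We claim that for any $z$ and any $k$ points including $x$, there is a vector $v\in\mathbb R^D$ with

$$
c_0P_v=2\epsilon\psi_z\ \text{ at these points},\qquad \|v\|=O(\epsilon h^{-(m-1)}). \tag{6}
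$$

For unsafe $x$ this is Lemma 5. For safe $x$, apply the lemma at the other $k-1$ points to

$$
\varphi(y)=\frac{2\epsilon\psi_z(y)}{c_0\,(y^{(1)}-x^{(1)})},
$$

extended by zero outside $B_z$. The denominator is at least $c_0/4$ on $B_z$, so the derivatives of order at most $k-2$ are $O(\epsilon h^{-(k-2)})$. Multiply the interpolant by $y^{(1)}-x^{(1)}$. The product has degree at most $k-1$ and vanishes at $x$, as does $\psi_z$. This proves (6).

**Step 3: The information in one round.**

Write $H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$ for the squared Hellinger distance. It is jointly convex, and it does not increase when the same map is applied to both laws.

**Lemma 6.** *Fix a deterministic rule that queries $x$ and then $k-1$ more points, each depending on the earlier answers. Let $\mu_z$ be the law of its answers on $f^z$, and let $m=m(x)$. If $m\ge1$, then*

$$
\sum_{z=1}^NH^2(\mu_0,\mu_z)=O(\epsilon^2h^{-2s_m}).
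$$

*If $m=0$, the sum is zero.*

*Proof.* If $m=0$, the only query lies outside every $B_z$.

*Case $m-1>\beta$.* Condition on all noise except $\zeta_z$. This determines whether the rule queries $B_z$, in the same way under $f^0$ and $f^z$. If it does not, the answers coincide. If it does, passing from $f^0$ to $f^z$ amounts to shifting $\zeta_z$ by $2\epsilon/(c_0h^\beta)$. Hence

$$
H^2(\mu_0,\mu_z)\le\mu_0(B_z\text{ is queried})\cdot O(\epsilon^2h^{-2\beta}).
$$

These probabilities sum to at most $k$, and $s_m=\beta$.

*Case $0\le m-1\le\beta$.* Condition on all the $\zeta_z$, and extend the rule arbitrarily to all real answers. Fix $z$. For each $\xi\in\mathbb R^D$, run the rule on $f^0$ with coefficient vector $\xi$. Let $v_i(\xi)$ be the vector of least norm that satisfies the equations in (6) at the first $i$ queries. Thus $v_0=0$.

Put $\Psi(\xi)=\xi+v_k(\xi)$. By induction on the queries, the run on $f^z$ with coefficients $\Psi(\xi)$ is identical to the run on $f^0$ with coefficients $\xi$.

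We show that $\Psi$ preserves Lebesgue measure. (For queries chosen in parallel, it is a translation.) The vectors $\xi$ that give the same first $i$ answers form an affine subspace $A$. Its directions are the polynomials that vanish at the first $i$ queries. We claim that for measurable $\varphi\ge0$,

$$
\int_A\varphi(\Psi(\xi))\,d\xi=\int_A\varphi(\xi+v_i)\,d\xi, \tag{7}
$$

where $d\xi$ is Lebesgue measure on $A$, and $v_i$ is constant on $A$. For $i=k$ this is immediate. For $i<k$, the next query is fixed on $A$, so $v_{i+1}$ is also constant there. The next answer either slices $A$ into parallel hyperplanes or is constant on $A$. By Fubini's theorem and backward induction, the left side of (7) equals $\int_A\varphi(\xi+v_{i+1})\,d\xi$. The vector $v_{i+1}-v_i$ is a direction of $A$, so translation invariance gives (7). The case $i=0$ says that $\Psi$ preserves Lebesgue measure.

Let $p$ be the density of $\xi$. Running the rule on $f^0$ with coefficient density $p\circ\Psi$ now produces the law $\mu_z$. Therefore

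$$
H^2(\mu_0,\mu_z)\le\frac12\int\Big(\sqrt{p(\xi+v_k(\xi))}-\sqrt{p(\xi)}\Big)^2d\xi.
$$

By (6), $\|v_k\|=O(\epsilon h^{-s_m})=O(1)$. Since $\sqrt p$ is Lipschitz with bounded support, the integrand is $O(\epsilon^2h^{-2s_m})$ and vanishes outside a fixed bounded set. It also vanishes unless the run on $f^0$ queries $B_z$, because otherwise $v_k(\xi)=0$. For each $\xi$, at most $k$ values of $z$ contribute. Sum over $z$, and then average over the conditioned noise. ∎

**Step 4: From one round to an interval.**

**Lemma 7.** *Let $\mathbb P$ and $\mathbb P'$ be laws of a finite sequence of observations. Let $\kappa_t$ be the squared Hellinger distance between their conditional laws for observation $t$, given the past. For every event $E$,*

$$
\mathbb P'(E)\ge\mathbb P(E)-\tfrac14-32\,\mathbb E_{\mathbb P}\sum_t\kappa_t.
$$

*Proof.* Stop just before the running sum of the $\kappa_t$ would exceed $1/32$. We show by backward induction that, with remaining budget $a$, the rest of the stopped process has affinity $1-H^2\ge1-a$. If the process stops, the affinity is $1$. Otherwise the next step has distance $\kappa\le a$, and the affinity is at least $(1-\kappa)(1-a+\kappa)\ge1-a$.

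The stopped laws therefore have total variation distance at most $\sqrt{2/32}=1/4$. Apply this to the event that $E$ occurs and the process is not stopped. Markov's inequality bounds the probability of stopping under $\mathbb P$ by $32\,\mathbb E_{\mathbb P}\sum_t\kappa_t$. ∎

Under $\mathbb P_0$, let the losses be independent copies of $f^0$. The origin minimizes the mean loss, and each unsafe play costs $\epsilon$ more in expectation. Since $\mathrm{Reg}(T)\le\rho T$, the expected number of unsafe plays is at most $\rho T/\epsilon$. Among $\lfloor T/L\rfloor$ disjoint intervals of length $L$, some interval $I$ therefore has at most $2\rho L/\epsilon$ expected unsafe plays.

Under $\mathbb P_z$, use independent copies of $f^z$ during $I$ and of $f^0$ elsewhere. Treat the learner's random seed as an initial observation. Let $\kappa_t(z)$ be the distances of Lemma 7 for $\mathbb P_0$ and $\mathbb P_z$. They vanish for $t\notin I$. Lemma 6, the bound $N\ge h^{-d}$ and (5) give

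$$
\frac1N\sum_{z=1}^N\mathbb E_0\sum_t\kappa_t(z)
\le O(\epsilon^2)\Big(\frac{L}{n_{k-1}(h)}+\frac{2\rho L}{\epsilon\,n_k(h)}\Big)
=O(c_2^2+c_2).
$$

Choose $c_2$ so that this is at most $1/256$.

Let $E_z$ be the event that at most $L/2$ plays during $I$ lie in $B_z$. The cubes are disjoint, so the average of $\mathbb P_0(E_z)$ over $z$ is at least $1-2/N\ge7/8$. By Lemma 7, some $z$ has $\mathbb P_z(E_z)\ge7/8-1/4-1/8=1/2$.

During $I$, the center of $B_z$ minimizes the mean loss, with value $1/2-2\epsilon$. Every point outside $B_z$ has mean loss at least $1/2-\epsilon$. The noise in round $t$ is independent of $x_t$, so the expected regret on $I$ is at least $\epsilon\cdot(L/2)\cdot(1/2)$. The losses were drawn independently of the learner, so some fixed sequence forces at least this much expected regret. ∎

## B Proof of Theorem 3

**Step 1: Proof of Lemma 2.**

Draw $i$ uniformly from $[\nu]$ and let $v=v_{Q,i}$. The probe returns $G(y)=\nu\,a_{Q,i}(y)Z$ for a number $Z$ defined as follows.

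If $j=0$ or $m=1$, take $Z=f(v)$, and also query $x$ when $m\ge2$. The claims follow from (4), since $h_j^{s_m}=1$.

Otherwise let $q=\min\{m-2,r\}$, so that $s_m>q$. Let $P$ be the degree-$q$ Taylor polynomial of $f$ at $x$. Assumption 1 gives

$$
|f(y)-P(y)|=O(\|y-x\|^{s_m}).
$$

Query the function $u\mapsto f(x+u(v-x))$ at $u=0,\delta,\dots,q\delta$ and at $u=1$, for a small $\delta>0$. These are $q+2\le m$ points of $\mathcal K$. Let $Z$ be $f(v)$ minus the value at $u=1$ of the degree-$q$ interpolant through the first $q+1$ values.

This interpolation reproduces the restriction of $P$ to the line, and its basis functions are $O(\delta^{-q})$ at $u=1$. Hence

$$
Z=f(v)-P(v)+O(\delta^{s_m-q}h_j^{s_m}).
$$

In particular $|G|=O(h_j^{s_m})$. The polynomial $P$ does not depend on $i$, and (4) vanishes on it. Thus $\mathbb E\,G(y)=\Delta_jf(y)+O(\delta^{s_m-q})$, and the error is at most $\tau$ for small $\delta$. ∎

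A remote probe adds at most $k-1$ points to $x_t$. A local probe uses at most $k$ points including $x_t$. So Algorithm 1 respects the query budget.

**Step 2: The loss estimates.**

Let $\mathbb E_t$ denote expectation given the history before round $t$. Fix $t$ and $L$, and abbreviate $F=F_\rho(L)$, $\widehat\ell=\widehat\ell_{t,L}$ and $b=b_{t,L}$.

**Lemma 8.** *There is a constant $C_1$ such that, for every distribution $p_t$ and every $y\in Y$:*

1. $|\widehat\ell(y)|\le C_1MF$ and $0\le b(y)\le C_1$.
2. $|\mathbb E_t\widehat\ell(y)-\ell_t(y)|\le C_1\big(b(y)+F/L\big)$.
3. $\mathbb E_t\widehat\ell(y)^2\le C_1MF\big(b(y)+MF/L\big)$.
4. $\sum_{y'}p_t(y')b(y')\le M\rho$.

*Proof.* Write $\widehat\ell(y)=\sum_jX_j$, where $X_j$ is zero unless level $j$ is drawn. At most one term is nonzero. Consider a level $j$ and put $h=h_j$.

*Remote levels.* Here $X_j\ne0$ with probability at most $h^d/M$. Lemma 2 gives

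$$
|\mathbb E_tX_j-\Delta_j\ell_t(y)|\le\tau,\qquad
\mathbb E_tX_j^2=O(Mn_{k-1}(h))=O(MF^2/L).
$$

Because the level is not ignored,

$$
h^{s_{k-1}-d}=n_{k-1}(h)\,h^{-s_{k-1}}\le\frac{F^2}{Lh^\beta}\le F.
$$

Thus $|X_j|=O(MF)$.

*Local levels.* Put $p=p_t(Q_j(y))$, $\gamma=h^{s_k}/F$ and $b_j(y)=h^{s_k}\gamma/(p+\gamma)$. Then $|X_j|=O(Mh^{s_k}/\gamma)=O(MF)$. The mean of $X_j$ is within $\tau$ of $\frac p{p+\gamma}\Delta_j\ell_t(y)$. By (3) and $s_k\le\beta$,

$$
|\mathbb E_tX_j-\Delta_j\ell_t(y)|\le\tau+O(b_j(y)).
$$

Since $X_j\ne0$ with probability at most $p/M$,

$$
\mathbb E_tX_j^2=O\Big(\frac{Mh^{2s_k}}{p+\gamma}\Big)=O(MF\,b_j(y)).
$$

Summing over the $h^{-d}$ cubes gives

$$
\sum_{y'}p_t(y')b_j(y')\le h^{s_k-d}\gamma=n_k(h)/F\le\rho.
$$

Also $b_j\le h_j^{s_k}$. These bounds sum to $O(1)$ over $j$, because $s_k>0$.

*Ignored levels.* By (3), their terms $|\Delta_j\ell_t|$ are bounded by a geometric series with sum $O(F/L)$.

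Finally, the truncation at level $J$ and the errors $\tau$ contribute $O(1/T)=O(F/L)$ to the bias. Summing over the levels proves the lemma. ∎

**Step 3: The weights.**

Let $g_t(y)=\sum_xp_t(x)\ell_t(x)-\ell_t(y)$ be the conditional expected regret against $y$. Consider a pair $(I,y)$ with $t\in I$, and use the abbreviations of Step 2 with $L=L(I)$.

Lemma 8(1) and $F\le2L$ show that $\widetilde g_t=-\widehat\ell(y)+O(1)$. Choose $c_1\le1$ so small that $\eta_L|\widetilde g_t|\le1/2$ always. All weights then stay positive. Lemma 8(2) gives

$$
g_t(y)+2C_1b(y)-2C_1F/L-\theta_t\ \le\ \mathbb E_t\widetilde g_t(I,y)\ \le\ g_t(y)+4C_1b(y)-\theta_t. \tag{8}
$$

The right side of (8) has mean zero under $\pi_t$, by the definitions of $p_t$ and $\theta_t$. The change in the total weight is a positive multiple, known before the round, of $\sum_{I,y}\pi_t(I,y)\widetilde g_t(I,y)$. So the total weight is a supermartingale, and Jensen's inequality yields

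$$
\mathbb E\ln w_{T+1}(I,y)\le\ln(T^2|Y|)=O(\log T). \tag{9}
$$

By Lemma 8(3) and $1/F\le F/L$,

$$
\eta_L\,\mathbb E_t\widetilde g_t^2\le2\eta_L\,\mathbb E_t\widehat\ell(y)^2+O(\eta_L)\le2C_1b(y)+O(MF/L).
$$

Now use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, together with the left side of (8). The bonus terms cancel, leaving

$$
\frac1{\eta_L}\mathbb E_t\ln\frac{w_{t+1}(I,y)}{w_t(I,y)}\ge g_t(y)-\theta_t-O(MF/L). \tag{10}
$$

It remains to bound $\theta_t$. For each of the $O(\log T)$ powers of two $L'$, we have $\sum_{I':L(I')=L'}\pi_t(I',y)\le p_t(y)$. Lemma 8(4) therefore gives $\theta_t=O(\rho M\log T)$.

Sum (10) over $t\in I$ and apply (9):

$$
\mathbb E\sum_{t\in I}g_t(y)\le O(MF\log T)+O(\rho LM\log T)+O(MF)=O(F\log^2T).
$$

Take $y$ to be the rounding to $Y$ of a best point for $I$, which costs at most $1$. Since $L<2|I|$, we have $F\le2F_\rho(|I|)$. ∎

## C Proof of Corollary 4

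**Part 1.** Let $\rho=T^{\alpha_k-1}$. Then $\rho L\le L^{\alpha_k}\le L^{\alpha_{k-1}}$ for $L\le T$, and (2) gives $\Phi_\rho(L)\le L^{\alpha_{k-1}}$. At length $T$, (2) shows that every $h$ satisfies $h^\beta T\le T^{\alpha_k}$ or $n_k(h)\le T^{2\alpha_k-1}$. In the second case $n_k(h)/\rho\le T^{\alpha_k}$. Hence $F_\rho(T)\le2T^{\alpha_k}$. Apply Theorem 3.

**Part 2.** For the static bound, we may assume $\mathrm{Reg}(T)\le T^{\alpha_k}$. Apply Theorem 1 with $\rho=T^{\alpha_k-1}$ and $L=T$, and take the maximizer $h$ of (2) for $m=k$. Since $n_{k-1}\ge n_k$, all three terms of the minimum in (1) are at least $T^{\alpha_k}$.

For the adaptive bound, suppose $\mathrm{Reg}(T)\le\rho T$ and $L\le\min\{T,\rho^{-1/2}\}$. The maximizer $h$ of (2) for $m=k-1$ satisfies $n_k(h)\ge h^{2\beta}\ge1/L$. Thus $n_k(h)/\rho\ge L$, and Theorem 1 gives

$$
\mathrm{Reg}(L)=\Omega(L^{\alpha_{k-1}}).
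$$

Now suppose $\mathrm{Reg}(L)\le L^\alpha T^{o(1)}$ for all $L$, where without loss of generality $0\le\alpha<\alpha_{k-1}$. Taking $\rho=T^{\alpha-1+o(1)}$ and $L=\lfloor T^{(1-\alpha)/3}\rfloor$ gives a contradiction for large $T$.

**Part 3.** We have $\alpha_{k-1}\ge1/2$, with equality exactly when $\min\{k-2,\beta\}\ge d/2$. Apply Parts 1 and 2.

**Part 4.** Monotonicity gives $R(L)\ge\rho L$, and Theorem 1 gives $R(L)=\Omega(\Phi_\rho(L))$. So $F_\rho=O(R)$, and Theorem 3 applies. ∎

For the example in Section 1.1, take $d=\beta=1$, $k=2$ and $\rho=T^{-1/2}$. Then $n_1(h)=1/h$ and $n_2(h)=h$. With $B=\min\{L,\sqrt T\}\ge\sqrt L$,

$$
\Phi_\rho(L)=\max_{0<h\le1}\min\{hB,\sqrt{L/h}\}=(LB)^{1/3}\ge\rho L.
$$

Multiplying $\rho$ by a polylogarithmic factor changes $\Phi_\rho$ by at most that factor. Theorems 1 and 3 then give the stated rate.
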